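\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Duality for generalized Wasserstein barycenters]{A short proof of the duality theorem for generalized Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the duality theorem of Delon, Gozlan and Saint-Dizier for Wasserstein barycenters of measures living on different subspaces. The optimal value is a convex function of the data, and one formula turns a supporting hyperplane of this function into optimal potentials. No transport duality, compactness argument or change of variables is used. The proof also shows that the dual supremum is attained.
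\end{abstract}

\maketitle

\section{Introduction}

Optimal transport gives a natural way of averaging probability measures. Just as the weighted mean of finitely many points minimizes a sum of squared Euclidean distances, the barycenter of Agueh and Carlier~\cite{AC} minimizes a sum of squared Wasserstein distances. Delon, Gozlan and Saint-Dizier~\cite{DGS} extended this notion to data that are only partial views of the unknown measure, as in tomography. Given measures $\nu_i\in\PP_2(\R^{d_i})$, arbitrary linear maps $P_i:\R^d\to\R^{d_i}$ and positive weights $\lambda_i$ with sum $1$, for $1\le i\le p$, they consider
\begin{equation}\tag{GWB}\label{eq:GWB}
\inf_{\gamma\in\PP_2(\R^d)}\sum_{i=1}^p\lambda_iW_2^2(\nu_i,P_i\#\gamma).
\end{equation}
Their main theorem \cite[Theorem 4.1]{DGS} is a dual formula for this problem. It extends the formulas obtained in~\cite{AC} for $P_i=\mathrm{I}_d$ and in~\cite{AABC} for tomographic reconstruction.

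The proof in~\cite{DGS} is a reduction to the duality theorem of Agueh and Carlier. After reducing to the case where $\sum_i\lambda_iP_i^TP_i$ is invertible, it converts~\eqref{eq:GWB} into a classical barycenter problem, through a change of variables and a disintegration lemma. The potentials are then brought back by maximizing along the fibers of the $P_i$, and a further lemma establishes their regularity. The theorem of Agueh and Carlier itself rests on Kantorovich duality, the Riesz representation theorem and the biconjugation of an infimal convolution. Its recent extension to metric spaces~\cite{KT} follows the same scheme.

A second route, in the spirit of Carlier and Ekeland~\cite{CE}, is to pass to the associated multi-marginal problem and to take $c$-transforms of its potentials. The difficulty then lies in multi-marginal Kantorovich duality for an unbounded cost~\cite{Kel}. This is usually proved on compact spaces by the Fenchel--Rockafellar and Riesz theorems, and then extended by truncation (see \cite[Section 3]{CAB} for a recent account with bounded costs).

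The proof given here uses neither of these duality theorems. It needs only two facts about the value of~\eqref{eq:GWB}: it is convex in $(\nu_1,\dots,\nu_p)$, and it is at most the cost of any Dirac mass $\gamma=\delta_y$. We take a supporting hyperplane of this convex function in the purely algebraic sense. The point is that there is no need to show that this hyperplane is continuous, or to represent it by functions or measures. The potentials can be defined from it directly, and finite additivity is enough to prove that they are optimal.

The ingredients have a history. Reading dual solutions as subgradients of the value with respect to the marginals is classical in the assignment model~\cite{GOZ}. The transport cost is studied as a convex function of the densities of the marginals in~\cite{BLS}, and algebraic subgradients are used for transport problems in~\cite{Leo}. Among the simple proofs of two-marginal duality, that of Edwards~\cite{Edw} combines the Hahn--Banach theorem with properties of Radon measures. The closest to ours is that of Savar\'e and Sodini~\cite{SS}, who also start from convexity and the cost of Dirac masses, and conclude by weak lower semicontinuity and the Fenchel--Moreau theorem. Our formula for the potentials is an averaged $c$-transform, and our last step is the usual pasting argument for exchanging an infimum and an integral (compare \cite[Theorem 14.60]{RW}). Our contribution is to combine these ideas so that no topology on measures is needed.

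The paper is organized as follows. Section~\ref{sec:reminder} fixes the notation and checks the two facts above. Section~\ref{sec:dual} proves the theorem in full, together with dual attainment. Section~\ref{sec:complements}, on which the proof does not depend, shows that a supporting hyperplane in finite dimension suffices if attainment is not required, and that the multi-marginal formulation follows from the same argument.

\section{A reminder on transport costs and convexity}\label{sec:reminder}

We write $\PP_2(\R^n)$ for the Borel probability measures on $\R^n$ with a finite second moment, $T\#\gamma$ for the image of $\gamma$ under $T$, and $\Pi(\mu,\eta)$ for the couplings of $\mu$ and $\eta$, so that
\[
W_2^2(\mu,\eta)=\inf_{\pi\in\Pi(\mu,\eta)}\int|x-z|^2\,d\pi(x,z).
\]
When $\mu(A)>0$, we denote by $\mu^A=\mu(\,\cdot\,\cap A)/\mu(A)$ the measure $\mu$ conditioned on $A$.

For $\mu=(\mu_1,\dots,\mu_p)\in\prod_i\PP_2(\R^{d_i})$, set
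\[
V(\mu)=\inf_{\gamma\in\PP_2(\R^d)}\sum_{i=1}^p\lambda_iW_2^2(\mu_i,P_i\#\gamma).
\]
The value of~\eqref{eq:GWB} is thus $V(\nu)$, where $\nu=(\nu_1,\dots,\nu_p)$. \emph{The function $V$ is convex.} Indeed, $V(\mu)$ is the infimum of the linear expression $\sum_i\lambda_i\int|x-z|^2\,d\pi_i$ under the constraints $\pi_i\in\Pi(\mu_i,P_i\#\gamma)$, and these constraints are preserved by convex combinations of $(\mu,\gamma,\pi_1,\dots,\pi_p)$. Moreover, the choice $\gamma=\delta_y$ gives
\begin{equation}\label{eq:dirac}
0\le V(\mu)\le\sum_{i=1}^p\lambda_i\int|x-P_iy|^2\,d\mu_i(x),\qquad y\in\R^d.
\end{equation}

Besides monotone convergence, we use two textbook results. A real-valued concave function on a finite dimensional vector space is continuous \cite[Corollary 10.1.1]{Roc}. A real-valued sublinear function on a real vector space dominates some linear form (the Hahn--Banach theorem, \cite[Theorem 3.2]{Rud}).

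\section{The dual problem}\label{sec:dual}

Let $F_i\subset\R^{d_i}$ be the range of $P_i$, and let $\Phi_2(F_i)$ be the space of continuous functions $f:F_i\to\R$ such that $f/(1+|\cdot|^2)$ is bounded. For $f\in\Phi_2(F_i)$, put
\[
S_if(x)=\inf_{z\in F_i}\{\lambda_i|x-z|^2-f(z)\},\qquad x\in\R^{d_i}.
\]
This function is upper semicontinuous and at most $\lambda_i|x|^2-f(0)$, so its integral against $\nu_i$ is well defined in $[-\infty,\infty)$. We call $g=(g_1,\dots,g_p)$ \emph{admissible} if $g_i\in\Phi_2(F_i)$ for all $i$ and $\sum_ig_i\circ P_i\ge0$ on $\R^d$. We then write
\[
\D(g)=\sum_{i=1}^p\int S_ig_i\,d\nu_i.
\]

\begin{theorem}\label{thm:duality}
We have
\begin{equation}\label{eq:duality}
\inf_{\gamma\in\PP_2(\R^d)}\sum_{i=1}^p\lambda_iW_2^2(\nu_i,P_i\#\gamma)=\max\{\D(g):g\text{ admissible}\}.
\end{equation}
If some $F_i$ has dimension $d$, the maximum is attained at a $g$ such that $\sum_ig_i\circ P_i=0$.
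\end{theorem}

With suprema in place of maxima, these are the two assertions of \cite[Theorem 4.1]{DGS}. For attainment in related barycenter problems, see \cite{AC,KP}.

\begin{proof}
We begin with two easy points, handled as in~\cite{DGS}. First, the last assertion follows from~\eqref{eq:duality}. If, say, $P_1:\R^d\to F_1$ is bijective and $g$ is a maximizer, replace $g_1$ by $-\sum_{j\ge2}g_j\circ P_j\circ P_1^{-1}\in\Phi_2(F_1)$. The constraint becomes an equality, and since $g_1$ has not increased, $S_1g_1$ has not decreased.

Second, let $g$ be admissible and $\gamma\in\PP_2(\R^d)$. Integrating $\lambda_i|x-z|^2\ge S_ig_i(x)+g_i(z)$ against the couplings of $\nu_i$ and $P_i\#\gamma$ gives
\[
\sum_{i=1}^p\lambda_iW_2^2(\nu_i,P_i\#\gamma)\ge\D(g)+\int\sum_{i=1}^pg_i\circ P_i\,d\gamma\ge\D(g).
\]
So $\D(g)\le V(\nu)$, and it remains to find an admissible $g$ with $\D(g)\ge V(\nu)$.

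\medskip
\noindent\textbf{Step 1. A supporting hyperplane.}
Let $C_i\subset\PP_2(\R^{d_i})$ be the convex set of probability measures $\mu_i$ such that $\mu_i\le M\nu_i$ for some constant $M$. For such a measure, $\nu_i+t(\nu_i-\mu_i)\in C_i$ whenever $0\le t\le1/M$. Hence the convex function $V$ has a subgradient $L$ at $\nu$ on $C=\prod_iC_i$, by Lemma~\ref{lem:support} below. The affine functions $\ell_i(\mu_i)=V(\nu)/p+L(0,\dots,\mu_i-\nu_i,\dots,0)$ on $C_i$ then satisfy
\begin{equation}\label{eq:support}
\sum_{i=1}^p\ell_i(\mu_i)\le V(\mu)\quad\text{for all }\mu\in C,\qquad\sum_{i=1}^p\ell_i(\nu_i)=V(\nu).
\end{equation}
We define
\begin{equation}\label{eq:g}
g_i(z)=\inf_{\mu_i\in C_i}\Big\{\lambda_i\int|x-z|^2\,d\mu_i(x)-\ell_i(\mu_i)\Big\},\qquad z\in F_i.
\end{equation}

\medskip
\noindent\textbf{Step 2. The family $g$ is admissible.}
The choice $\mu_i=\nu_i$ shows that $g_i(z)\le K(1+|z|^2)$ for some constant $K$. By~\eqref{eq:dirac} and~\eqref{eq:support},
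\[
\sum_{i=1}^p\Big\{\lambda_i\int|x-P_iy|^2\,d\mu_i(x)-\ell_i(\mu_i)\Big\}\ge0,\qquad\mu\in C,\ y\in\R^d.
\]
Taking the infimum in each $\mu_i$ gives $\sum_ig_i(P_iy)\ge0$. In particular, if $R_i:F_i\to\R^d$ is a linear right inverse of $P_i$, then for some constant $K'$
\[
g_i(z)\ge-\sum_{j\ne i}g_j(P_jR_iz)\ge-K'(1+|z|^2),\qquad z\in F_i.
\]
Finally, $g_i-\lambda_i|\cdot|^2$ is real-valued and is an infimum of affine functions, so it is concave and therefore continuous. Thus $g_i\in\Phi_2(F_i)$.

\medskip
\noindent\textbf{Step 3. The family $g$ is optimal.}
Fix $i$ and a dense sequence $(z_k)$ in $F_i$, and let $u_k(x)=\lambda_i|x-z_k|^2-g_i(z_k)$. By~\eqref{eq:g}, we have $\ell_i(\mu_i)\le\int u_k\,d\mu_i$ for every $\mu_i\in C_i$ and every $k$. Given $n$, partition $\R^{d_i}$ into Borel sets $A_1,\dots,A_n$ such that $u_k=\min(u_1,\dots,u_n)$ on $A_k$. Omitting the $\nu_i$-null sets, $\nu_i=\sum_k\nu_i(A_k)\,\nu_i^{A_k}$ is a convex combination of elements of $C_i$. Since $\ell_i$ is affine,
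\[
\ell_i(\nu_i)=\sum_k\nu_i(A_k)\,\ell_i(\nu_i^{A_k})\le\sum_k\int_{A_k}u_k\,d\nu_i=\int\min(u_1,\dots,u_n)\,d\nu_i.
\]
As $g_i$ is continuous, the integrable functions $\min(u_1,\dots,u_n)$ decrease to $S_ig_i$. Monotone convergence gives $\ell_i(\nu_i)\le\int S_ig_i\,d\nu_i$. Summing over $i$ and using~\eqref{eq:support}, we get $V(\nu)\le\D(g)$.
\end{proof}

Step 1 relied on the standard fact that a convex function has a subgradient at any point of the relative algebraic interior of its domain. We recall its proof.

\begin{lemma}\label{lem:support}
Let $C$ be a convex subset of a real vector space and let $V:C\to\R$ be convex. Let $a\in C$ be such that, for every $b\in C$, we have $a+t(a-b)\in C$ for some $t>0$. Then there is a linear form $L$ on the span of $C-a$ such that $V(b)\ge V(a)+L(b-a)$ for all $b\in C$.
\end{lemma}

\begin{proof}
The convex cone $E=\bigcup_{t>0}t(C-a)$ is symmetric by assumption, so it is the span of $C-a$. For $h\in E$, the convex function $t\mapsto V(a+th)$ is defined on a neighborhood of $0$, and so has a finite right derivative $q(h)$ at $0$. The function $q$ is positively homogeneous and convex, hence sublinear, and $q(b-a)\le V(b)-V(a)$ for $b\in C$. Take any linear form $L\le q$.
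\end{proof}

\section{Two complements}\label{sec:complements}

\subsection{A finite dimensional variant}
If one only wants the statement of~\cite{DGS}, without attainment, then Lemma~\ref{lem:support} is needed only in finite dimension.

Fix $\eps\in(0,1)$ and choose $r$ such that $\int_{|x|>r}|x|^2\,d\nu_i\le\eps^2$ for all $i$. Partition $\R^{d_i}$ into $\{|x|>r\}$ and finitely many Borel sets of diameter at most $\eps$, and let $\mathcal{A}_i$ consist of the cells of positive $\nu_i$-measure. Then
\begin{equation}\label{eq:cells}
\sum_{A\in\mathcal{A}_i}\int_A\int|x-x'|^2\,d\nu_i^A(x')\,d\nu_i(x)\le3\eps^2,
\end{equation}
because the small cells contribute at most $\eps^2$ in total and the unbounded one at most $2\eps^2$. Now take for $C_i$ the simplex with vertices $\nu_i^A$, $A\in\mathcal{A}_i$. It contains $\nu_i$ in its relative interior, so Steps 1 and 2 apply and produce an admissible $g$. The family $(1-\eps)g$ is admissible too.

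In place of Step 3, integrate the inequality $(1-\eps)|x'-z|^2\le|x-z|^2+|x-x'|^2/\eps$ with respect to $d\nu_i^A(x')$, and use~\eqref{eq:g} with $\mu_i=\nu_i^A$. This gives
\[
S_i\big((1-\eps)g_i\big)(x)\ge(1-\eps)\,\ell_i(\nu_i^A)-\frac{\lambda_i}{\eps}\int|x-x'|^2\,d\nu_i^A(x').
\]
Integrate over $x\in A$ against $\nu_i$, and sum over $A$ and $i$. By~\eqref{eq:support} and~\eqref{eq:cells}, we obtain $\D((1-\eps)g)\ge(1-\eps)V(\nu)-3\eps$. Since $\eps$ is arbitrary, the supremum of $\D$ over admissible families is $V(\nu)$. When some $F_i$ has dimension $d$, the constraint is turned into an equality as before.

\subsection{Link with the multi-marginal problem}
Let $c(x_1,\dots,x_p)=\min_y\sum_i\lambda_i|x_i-P_iy|^2$, and let $U(\mu)$ be the infimum of $\int c\,d\pi$ over the probability measures $\pi$ with marginals $\mu_1,\dots,\mu_p$. The function $U$ is convex and satisfies~\eqref{eq:dirac}, and Steps 1--3 used nothing else about $V$. They therefore give an admissible $g$ such that $U(\nu)\le\D(g)\le V(\nu)$.

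The reverse inequality is the easy one. The minimizer $B(x)$ of least norm in the definition of $c(x)$ is linear in $x$. If $\pi$ has marginals $\nu_1,\dots,\nu_p$, its image under $x\mapsto(x_i,P_iB(x))$ couples $\nu_i$ with $P_i\#(B\#\pi)$, so that $V(\nu)\le\int c\,d\pi$. Hence $U(\nu)=V(\nu)$, which is the identity of \cite[Proposition 3.4]{DGS}, obtained here without disintegration.

\end{document}
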